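\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clamp}{clamp}

\title{Rank Reduction in Bimatrix Games by Adding Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the rank of a bimatrix game, the rank of $A+B$, can be
lowered when one may change the payoffs and add strategies that are played with
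arbitrarily small probability. Every nondegenerate game with rational payoffs
can be turned in polynomial time into a game of rank at most $2$ whose Nash
equilibria, conditioned on the original strategies, are exactly those of the
given game. The correspondence is one-to-one and preserves the index. For an
arbitrary rational game in which the equilibrium strategies of one player form a
set of dimension at most a given $d$, we reach rank $\max\{2,2d+1\}$ in
polynomial time. Each original equilibrium then corresponds to a contractible
set of equilibria. The bound $2d+1$ is optimal in the worst case, however many
strategies are added. We also show that the equilibrium sets of games of rank at
most $r$ have exactly the homotopy types of the nonempty compact polyhedra
in $\R^r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{kannan} arranged bimatrix games $(A,B)$ in a hierarchy according to the
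rank of $A+B$, with the zero-sum games at the bottom. Games with the same Nash
equilibria can lie at different levels. This led \citet{heyman} to ask how far
the rank of a given game can be lowered without changing its equilibria. They
solved the problem for positive affine transformations of the payoffs. These
transformations have few parameters, and they lower the rank of a generic game
only by a constant.

Using more general changes of the payoffs does not remove this limitation. There
are nondegenerate $n\times n$ games for which every game with the same
equilibria has rank at least $n-1$ (Example~\ref{ex:coord}). In this paper we
allow one further operation. We may add strategies, provided that in every
equilibrium they receive total probability at most $\eps$, and that conditioning
on the original strategies gives back the original equilibria exactly. We prove
the following for every rational $\eps\in(0,1)$.

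\begin{enumerate}
\item Every nondegenerate rational game can be reduced to rank at most $2$ in
polynomial time. The equilibria of the two games are in bijection, and
corresponding equilibria have the same index (Theorem~\ref{thm:main}). No
polynomial-time algorithm always reaches rank $1$, unless all problems in PPAD
can be solved in polynomial time (Corollary~\ref{cor:rank1}).

\item If the equilibrium strategies of one player in a rational game form a set
of dimension at most a given $d$, then the game can be reduced to rank at most
$\max\{2,2d+1\}$ in polynomial time. Here the equilibria that correspond to an
original equilibrium form a contractible set, which need not be a point
(Theorem~\ref{thm:general}). With no assumption on the dimension, rank $3$
suffices to preserve the connected components (Corollary~\ref{cor:components}).

\item For every $d$ there is such a game that cannot be reduced to rank $2d$,
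with any number of added strategies (Theorem~\ref{thm:lower}).
\end{enumerate}

The lower bound comes from a description of what games of a given rank can
express. Up to homotopy equivalence, the equilibrium sets of games of rank at
most $r$ are the nonempty compact polyhedra in $\R^r$
(Theorem~\ref{thm:topology}). Thus, in the sense above, the hierarchy collapses
to its second level for nondegenerate rational games, while it is strict at
every level for degenerate games.

\subsection{Prior Work}

\citet{moulin} characterized the games that a positive affine transformation
makes zero-sum, and \citet{heyman} minimized the rank over these
transformations. \citet{tewolde} showed that no other transformation acting
separately on each payoff preserves the equilibria of all games. Reductions that
enlarge the strategy sets and map equilibria back are common in complexity
theory; an example is the reduction to win-lose games of \citet{abbott}.
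\citet{barman} studied the rank needed to explain observed pure play. They
showed that any consistent set of strict pure equilibria occurs in a game of
rank $1$.

\citet{adsul} find an equilibrium of a rank-$1$ game in polynomial time. We use
their description of a game of low rank as a parametrized family of games of
lower rank.

The closest work to ours is that of \citet{mehta}, who proved that finding an
equilibrium is PPAD-hard in rank $3$. Hardness in rank $2$ was announced by Chen
and Paparas, as reported by \citet{adsul}. Mehta encodes a piecewise linear
circuit, in the sense of \citet{etessami}, by a parametric linear program with
rapidly growing costs. She then turns an $r$-dimensional fixed point problem
into a game of rank $r+1$. We use her encoding, with a passage to games that
gives rank $r$. A hardness reduction only has to recover some solution from each
equilibrium. We need to recover every equilibrium, exactly once in the
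nondegenerate case, with each player's strategy read from that player's own
play. Our planar construction is in the tradition of \citet{hirsch} and
\citet{chendeng}, and it uses the averaging idea of \citet{dgp}.

Universality theorems for equilibrium sets are known for games with three or
more players \citep{datta,balkenborg}. We know of no earlier result that relates
the topology of the equilibrium set to the rank.

\subsection{Notation}

We write $\one$ for an all-ones vector and $\Delta_n$ for the probability
simplex in $\R^n$. We put $x_+=\max\{x,0\}$, coordinatewise for vectors. For
$a\le b$ we put $\clamp(x;a,b)=a+(x-a)_+-(x-b)_+$, the point of $[a,b]$ nearest
to $x$. Distances are taken in the maximum norm. A \emph{compact polyhedron} is
a finite union of convex polytopes. Running times are measured in the binary
length of the rational input, which includes $\eps$.

\subsection{Outline of the Paper}

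Section~\ref{sec:prelim} collects the known facts that we use, and
Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} reduces
nondegenerate games to rank $2$, and Section~\ref{sec:degenerate} treats
arbitrary games. Section~\ref{sec:lower} contains the topological
characterization and the lower bound. Section~\ref{sec:implications} gives an
example and computational consequences. The planar construction is proved in the
appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nash Equilibria in Bimatrix Games}

In a game $G=(m,n,A,B)$, player 1 chooses $p\in\Delta_m$ and player 2 chooses
$q\in\Delta_n$. They receive $p^\T Aq$ and $p^\T Bq$. The rank of $G$ is the
rank of $C=A+B$. The set $\NE(G)$ of Nash equilibria is a nonempty compact
polyhedron. We put
\[
 Q(p)=\{q:(p,q)\in\NE(G)\},\qquad \cP(G)=\{p:Q(p)\ne\emptyset\}.
\]
Thus $\cP(G)$ is the set of equilibrium strategies of player 1. Each $Q(p)$ is a
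convex polytope.

Consider an equilibrium with supports $S$ and $T$, and fix $i_0\in S$ and
$j_0\in T$. Let $\hat A$ be the matrix with entries
$a_{ij}-a_{ij_0}-a_{i_0j}+a_{i_0j_0}$ for $i\in S\setminus\{i_0\}$ and
$j\in T\setminus\{j_0\}$, and define $\hat B$ in the same way. The equilibrium
is \emph{regular} if $S$ and $T$ contain all pure best responses and
$\hat A,\hat B$ are square and nonsingular. Its \emph{index} is then
\begin{equation}\label{eq:index}
 \sign\big(\det\hat A\cdot\det(-\hat B)\big).
\end{equation}
This is the index of \citet{shapley}, normalized to be $+1$ at strict pure
equilibria.

A game is \emph{nondegenerate} if no mixed strategy has more pure best responses
than the size of its support. Such a game has finitely many equilibria, and all
are regular. If its payoffs are positive, the submatrix $A_{ST}$ is nonsingular
at each equilibrium. See \citet{stengel} for these facts.

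The \emph{labels} of $p\in\Delta_m$ are the rows that $p$ does not use and the
columns that are best responses to $p$. If $t$ is the label set of some point,
let $\sigma_t$ be the polytope of points that have all the labels in $t$. These
\emph{cells} are the projections of the bounded faces of the best response
polyhedron $\{(p,v):p\in\Delta_m,\ B^\T p\le v\one\}$. They form a polytopal
subdivision of $\Delta_m$, and $\sigma_t$ is a face of $\sigma_{t'}$ exactly
when $t\supseteq t'$. The set $Q(p)$ depends only on the label set of $p$ and
grows with it. Hence $\cP(G)$ is a union of cells. Let $\cP_d(G)$ be the union
of its cells of dimension at most $d$, and put
\[
 \NE_d(G)=\{(p,q)\in\NE(G):p\in\cP_d(G)\}.
\]

A \emph{path system} is a directed graph on $\{0,\dots,2^\ell-1\}$, without
loops, in which all indegrees and outdegrees are at most one. It is given by
Boolean circuits that return the successor and the predecessor of a node, or
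report that there is none. A \emph{source} has a successor and no predecessor,
and a \emph{sink} has a predecessor and no successor. Node $0$ is required to be
a source. The sinks and the other sources are the \emph{ends}. The algorithm of
\citet{lemke}, with a fixed missing label, lexicographic tie-breaking and the
orientation of \citet{shapley}, gives the following; see
\citet{papadimitriou} and \citet{stengel}.

\begin{fact}\label{fact:LH}
From a rational game one can construct in polynomial time a path system with
this property: from each end one can compute in polynomial time an equilibrium
$(p,q)$ such that $\{p\}$ is a cell. If the game is nondegenerate, this is a
bijection between ends and equilibria, under which sinks have index $+1$ and
sources have index $-1$.
\end{fact}

\subsection{Two Facts from Topology}

The first fact is the Vietoris mapping theorem of \citet{smale}, combined with
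Whitehead's theorem. The second is the van Kampen--Flores theorem
\citep[Section~5.1]{matousek}.

\begin{fact}\label{fact:smale}
A continuous surjection between compact polyhedra is a homotopy equivalence if
all its fibers are contractible compact polyhedra.
\end{fact}

\begin{fact}\label{fact:VKF}
Let $K$ be the union of the faces of dimension at most $d$ of a
$(2d+2)$-dimensional simplex. For every continuous map $K\to\R^{2d}$, there are
two disjoint faces of $K$ whose images intersect.
\end{fact}

\section{Extensions of a Game and Problem Formulation}\label{sec:problem}

We first show that the rank may stay high if the equilibria must remain
literally the same.

\begin{example}\label{ex:coord}
Let $n\ge3$. The equilibria of the nondegenerate game $(n,n,I,I)$ are the pairs
in which both players mix uniformly over the same nonempty set. Suppose that
$G'$ has exactly these equilibria. We allow $G'$ to have further strategies,
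which are then never used. Let $A'$ and $B'$ be its payoffs on the original
strategies.

Subtract from each column of $A'$ its diagonal entry. The equilibria with
support size two give $a'_{ij}=a'_{ji}$. Those with support size three then give
$a'_{ik}=a'_{jk}$ for distinct $i,j,k$. So the off-diagonal entries are all
equal, and the pure equilibria show that they are at most zero. Before the
subtraction we therefore had $A'=\alpha I+\one u^\T$ with $\alpha\ge0$.
Similarly $B'=\beta I+v\one^\T$ with $\beta\ge0$. If $\alpha=\beta=0$, then row
$1$ and column $2$ would form an equilibrium, so $\alpha+\beta>0$. On vectors
with coordinate sum zero, the bilinear form $A'+B'$ is $\alpha+\beta$ times the
inner product. Hence $G'$ has rank at least $n-1$.
\end{example}

We therefore let the added strategies have a small positive probability. Let
$G=(m,n,A,B)$ and $G'=(m',n',A',B')$ with $m'\ge m$ and $n'\ge n$. The first $m$
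rows and the first $n$ columns of $G'$ are called \emph{original}. For a pair
$(p',q')$ in which both players use original strategies, let
$\pi(p',q')\in\Delta_m\times\Delta_n$ be the pair of distributions conditioned
on the original strategies.

\begin{definition}\label{def:ext}
Let $0<\eps<1$ and $\cE\subseteq\NE(G)$. The game $G'$ is an
\emph{$\eps$-extension of $G$ over $\cE$} if
\begin{enumerate}
\item in every equilibrium of $G'$, each player gives probability at least
$1-\eps$ to the original strategies;
\item $\pi$ maps $\NE(G')$ onto $\cE$;
\item every fiber of $\pi:\NE(G')\to\cE$ is contractible.
\end{enumerate}
If $\cE=\NE(G)$, we call $G'$ an \emph{$\eps$-extension of $G$}. It is
\emph{exact} if every fiber is a single point.
\end{definition}

The payoffs on the original strategies may differ between $G$ and $G'$. This is
unavoidable, since a matrix has at least the rank of each of its submatrices.
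The fibers of $\pi$ are cut out of $\NE(G')$ by linear equations, so they are
compact polyhedra. By Fact~\ref{fact:smale}, an $\eps$-extension of $G$ has an
equilibrium set homotopy equivalent to that of $G$.

Our problem is to find an $\eps$-extension of low rank, and to find it in
polynomial time.

\section{Main Result}\label{sec:main}

The reduction has three parts.
\begin{enumerate}
\item A linear program with $r$ parameters, whose solution is fed back into the
parameters, is a game of rank at most $r$.
\item Such a program can evaluate a circuit. It can also make player 1 play an
equilibrium strategy $p$ of $G$ computed by the circuit, and make player 2 play
a strategy in $Q(p)$.
\item There is a circuit with two inputs that has exactly one fixed point for
each end of the path system in Fact~\ref{fact:LH}.
\end{enumerate}

\subsection{From Parametric Linear Programs to Games}

Let $M\in\R^{N'\times N}$, $H\in\R^{N'\times r}$, $E\in\R^{r\times N}$,
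$b\in\R^{N'}$ and $c\in\R^N$. For $\lambda\in\R^r$ consider the dual pair of
linear programs
\begin{equation}\label{eq:LP}
 \min\{c^\T x: Mx\ge b+H\lambda,\ x\ge0\},\qquad
 \max\{(b+H\lambda)^\T y: M^\T y\le c,\ y\ge0\}.
\end{equation}
Given positive weight vectors $\omega$ and $\omega'$, put
$X=\{x\ge0:\omega^\T x\le1\}$ and $Y=\{y\ge0:\omega'^\T y\le1\}$. We identify
$x\in X$ with the mixed strategy
$(\omega_1x_1,\dots,\omega_Nx_N,1-\omega^\T x)$, and similarly for $y\in Y$. The
last pure strategy of each player is called \emph{idle}. The payoffs
\begin{equation}\label{eq:payoffs}
 f_1(x,y)=y^\T Mx-c^\T x-b^\T y,\qquad f_2(x,y)=-f_1(x,y)+y^\T HEx
\end{equation}
are affine in each argument, so they define a bimatrix game. Their sum is
$y^\T HEx$, so this game has rank at most $r$.

\begin{lemma}\label{lem:LP}
Suppose that for every $\lambda\in E(X)$ the programs \eqref{eq:LP} have optimal
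solutions, and that all optimal solutions satisfy $\omega^\T x<1$ and
$\omega'^\T y<1$. Then $(x,y)\in X\times Y$ is an equilibrium of
\eqref{eq:payoffs} if and only if it is an optimal pair for $\lambda=Ex$.
\end{lemma}

\begin{proof}
Fix $(x,y)$, put $\lambda=Ex$, and let
$L(\tilde x,\tilde y)=c^\T\tilde x+\tilde y^\T(b+H\lambda-M\tilde x)$. Then
$f_1(\cdot,y)$ differs from $-L(\cdot,y)$ by a constant, and
$f_2(x,\cdot)=L(x,\cdot)$. So $(x,y)$ is an equilibrium exactly when it is a
saddle point of $L$ on $X\times Y$.

The optimal pairs are the saddle points of $L$ on the nonnegative orthants. They
lie in $X\times Y$, so they are saddle points there too. Conversely, let $(x,y)$
be a saddle point on $X\times Y$ and let $(x^*,y^*)$ be an optimal pair. The
segment between them consists of saddle points on $X\times Y$. At each of its
points, except possibly $(x,y)$, both weight inequalities are strict. Since $L$
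is affine in each argument, these points are saddle points on the orthants, and
hence optimal. The set of optimal pairs is closed, so it contains $(x,y)$.
\end{proof}

\subsection{Piecewise Linear Circuits}

A \emph{circuit} with input $\lambda\in\R^r$ is a finite sequence of gates. The
value of a gate is the positive part of its \emph{argument}, which is an affine
function of $\lambda$ and of the earlier gates. The outputs are affine functions
of $\lambda$ and of the gates. Circuits can compute $\max$, $\min$ and $\clamp$.
A circuit is \emph{clean at $\lambda$} if no gate has argument zero at
$\lambda$. Its outputs are then affine near $\lambda$. Cleanness is what will
make the strategy of player 2 unique.

\begin{proposition}\label{prop:circuit}
Let $G$ have positive payoffs, and let $0<\eps<1$ and $r\ge1$. Let a circuit
compute $F:\R^r\to\R^r$ and $O:\R^r\to\R^m$. Let $\Omega$ be a cube with
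$F(\Omega)\subseteq\Omega$, and let $K$ be the set of fixed points of $F$ in
$\Omega$. Suppose that for every $\lambda\in K$,
\begin{equation}\label{eq:output}
 O(\lambda)_+=\nu(\lambda)\,p(\lambda),\qquad p(\lambda)\in\cP(G),\qquad
 1-\eps\le\nu(\lambda)<1-\eps/2 .
\end{equation}
Then there are a game $G'$ of rank at most $r$ and an affine function $\Lambda$
of the strategy of player 1 such that $\Lambda$ maps $\NE(G')$ onto $K$. They
can be computed in polynomial time if the data are rational. For $\lambda\in K$,
the set $\cE_\lambda$ of equilibria with $\Lambda=\lambda$ has the following
properties.
\begin{enumerate}
\item[(a)] In $\cE_\lambda$, each player gives probability at least $1-\eps$ to
the original strategies.
\item[(b)] $\cE_\lambda$ is convex, and
$\pi(\cE_\lambda)=\{p(\lambda)\}\times Q(p(\lambda))$.
\item[(c)] Each gate has a row of $G'$ whose probability in $\cE_\lambda$ is the
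value of the gate at $\lambda$, times a positive constant independent of
$\lambda$.
\item[(d)] If $G$ is nondegenerate, player 1 has the same strategy throughout
$\cE_\lambda$.
\item[(e)] Suppose that $G$ is nondegenerate, $\lambda$ is interior to $\Omega$,
the circuit is clean at $\lambda$, no coordinate of $O(\lambda)$ is zero, and
$\det(I-DF(\lambda))\ne0$. Then $\cE_\lambda$ is a single regular equilibrium,
of index $\sign\det(I-DF(\lambda))$.
\end{enumerate}
\end{proposition}

\begin{proof}
After an affine change of the input we may assume that $\Omega=[0,1]^r$.

\emph{Step 1: the linear program.} Append gates that compute
\[
 \phi_i=\big(1-(1-F_i)_+\big)_+,\qquad
 e=\Big(\sum_{i=1}^m(O_i)_+-(1-\eps/2)\Big)_+,\qquad
 \bar p_i=(O_i-e)_+ ,
\]
with the gates $\bar p_i$ last. Since $\phi_i=\clamp(F_i;0,1)$, the fixed points
of $\phi$ in $\R^r$ are exactly the points of $K$. For every input we have
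$\one^\T\bar p\le1-\eps/2$. On $K$ we have $\bar p=\nu(\lambda)p(\lambda)$.
Under the assumptions of (e), the enlarged circuit is still clean at $\lambda$.

Write the whole circuit as $\xi=(W\xi+H_1\lambda+b_1)_+$, with $W$ strictly
lower triangular. The vectors $\phi$ and $\bar p$ are parts of $\xi$. With
$C=A+B$, consider the program in the variables $\xi\ge0$, $z\in\R^m_{\ge0}$ and
$v\ge0$:
\begin{equation}\label{eq:bigLP}
\begin{aligned}
 \text{minimize}\quad & \textstyle\sum_g c_g\xi_g+v\\
 \text{subject to}\quad
 & \xi\ge W\xi+H_1\lambda+b_1, && [\eta]\\
 & v\one+A^\T z\ge C^\T\bar p, && [q]\\
 & \one^\T\bar p\ge\one^\T z. && [u]
\end{aligned}
\end{equation}
The nonnegative dual variables are shown in brackets. The dual constraints are
\begin{equation}\label{eq:dual}
 \one^\T q\le1,\qquad Aq\le u\one,\qquad
 \eta_g\le R_g:=c_g+\sum_{f>g}W_{fg}\eta_f+\theta_g ,
\end{equation}
where $\theta_g=(Cq)_i-u$ if $g$ is the gate $\bar p_i$, and $\theta_g=0$ for
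all other gates. Let $\Gamma$ be a positive integer that bounds the absolute
values of the entries of $C$ and $W$. Define the costs backwards by
\[
 c_g=1+\Gamma+2\Gamma\sum_{f>g}c_f .
\]
For rational data they have polynomial length. The program is feasible and its
objective is nonnegative, so it has an optimal pair for every $\lambda$.

\emph{Step 2: optimal solutions evaluate the circuit.} Since
$\theta_g\le\Gamma$, backward induction gives $\eta_g\le2c_g$ for every dual
feasible solution. Consequently
\begin{equation}\label{eq:Rpos}
 R_g\ge1\quad\text{whenever }\theta_g\ge-\Gamma .
\end{equation}
Consider an optimal pair. If $\bar p\ne0$, then $u\le\Gamma$. Indeed, if $u>0$,
complementary slackness gives $\one^\T z=\one^\T\bar p>0$, and so $u=(Aq)_i$ for
some $i$.

Suppose that $\xi_g>0$. By the preceding remark $\theta_g\ge-\Gamma$, so
complementary slackness gives $\eta_g=R_g\ge1$. The constraint of gate $g$ is
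therefore tight. If instead $\xi_g=0$, feasibility shows that the argument of
$g$ is at most zero. In both cases $\xi_g$ is the positive part of its argument.
Hence $\xi$ is the vector of gate values at $\lambda$.

\emph{Step 3: the game.} Let $E$ select the coordinates $\phi$. Give weight $1$
to each $\bar p_i$, weight $\eps/(4r)$ to each $\phi_i$, and weight $1-\eps/2$
to each $q_j$. Whatever the other weights are, $E(X)\subseteq[0,4r/\eps]^r$.

For $\lambda$ in this cube, all coordinates of all optimal pairs are bounded.
The gate values are bounded by forward induction. We also have $\one^\T z\le1$,
$v\le\Gamma$ and $\eta_g\le2c_g$, and the constraint \eqref{eq:dual} of the last
gate $g$ gives $u\le c_g+\Gamma$. For rational data these bounds have polynomial
length. Give all remaining variables a weight so small that they contribute less
than $\eps/4$ to each weighted sum. Both sums are then less than $1$.

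Let $G'$ be the game \eqref{eq:payoffs}, with the strategies $\bar p_i$ and
$q_j$ as the original ones, and let $\Lambda$ be the vector $\phi$. By
Lemma~\ref{lem:LP} and Step 2, the equilibria are the optimal pairs for the
parameters $\lambda\in K$. This proves (c) and the convexity in (b).

\emph{Step 4: the strategy of player 2.} Fix $\lambda\in K$ and write
$\bar p=\nu p$. Complementary slackness shows that in every optimal pair,
$(z,v)$ and $(q,u)$ are optimal for the smaller program obtained from
\eqref{eq:bigLP} by fixing $\xi$. Conversely, take any optimal pair of the
smaller program. It has $u\le\Gamma$, as in Step 2. Going backwards through the
gates, set $\eta_g=R_g$ if $\xi_g>0$ and $\eta_g=0$ otherwise. By
\eqref{eq:Rpos} the result is feasible and complementary, and hence optimal.

The dual of the smaller program maximizes
\[
 \bar p^\T Cq-(\one^\T\bar p)u=\nu\big(p^\T Bq+(p^\T Aq-u)\big)
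\]
subject to $q\ge0$, $u\ge0$, $\one^\T q\le1$ and $Aq\le u\one$. This objective
is at most $\nu\max_j(B^\T p)_j$, which is positive. Equality holds exactly when
$q\in\Delta_n$ is a best response to $p$ and $u=p^\T Aq=\max_i(Aq)_i$. Since
$Q(p)\neq\emptyset$, the bound is attained, and the optimal vectors $q$ are
exactly those in $Q(p)$. The original strategies have total probabilities $\nu$
and $1-\eps/2$. This proves (a) and (b).

\emph{Step 5: uniqueness and index.} Let $G$ be nondegenerate. Then $Q(p)$ is a
single point $q$, and $u$ and $v=\nu\max_j(B^\T p)_j$ are determined. Let $S$
and $T$ be the supports of $p$ and $q$. By complementary slackness, $z$ is
supported on $S$, and
\[
 (A^\T z)_j=(C^\T\bar p)_j-v=(A^\T\bar p)_j\qquad(j\in T).
\]
As $A_{ST}$ is nonsingular, $z=\bar p$. This proves (d).

If the circuit is clean, every gate with $\xi_g=0$ has a slack constraint, so
$\eta_g=0$. The choice of $\eta$ in Step 4 is then forced, and the optimal pair
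is unique. Write it as $(x,y)$, in the notation of \eqref{eq:LP}. Every solvable
linear program has a strictly complementary optimal pair, so $(x,y)$ is strictly
complementary. Both idle strategies are used, and every unused strategy is
strictly worse than the idle one.

Let $M_0,H_0,E_0,b_0$ be the restrictions of $M,H,E,b$ to the supports of $x$
and $y$. A nonzero vector in the kernel of $M_0$ or of $M_0^\T$ would give a
second optimal pair. So $M_0$ is square and nonsingular. For $\tilde\lambda$
near $\lambda$, the optimal primal solution equals
$M_0^{-1}(b_0+H_0\tilde\lambda)$ on the same support. Therefore
$DF(\lambda)=E_0M_0^{-1}H_0$.

Take the idle strategies as $i_0$ and $j_0$ in \eqref{eq:index}. Up to positive
scalings of rows and columns, $\hat A'=M_0^\T$ and
$-\hat B'=(M_0-H_0E_0)^\T$. Finally,
\[
 \det M_0\cdot\det(M_0-H_0E_0)=(\det M_0)^2\det\big(I-E_0M_0^{-1}H_0\big),
\]
which proves (e).
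\end{proof}

\subsection{The Algorithm for Rank Reduction and the Main Result}
\label{sub:algorithm}

It remains to find a suitable circuit with two inputs.

\begin{lemma}\label{lem:plane}
From a path system with $N=2^\ell$ nodes one can construct in polynomial time a
circuit for a map $F$ of the square $[-\frac12,2N-\frac12]^2$ into itself, whose
fixed points are exactly the points $(w,0)$ with $w$ an end. At each of them the
circuit is clean, and $\det(I-DF)$ is $+1$ if $w$ is a sink and $-1$ if $w$ is a
source.
\end{lemma}

The proof is in Appendix~\ref{app:plane}. We also use three elementary devices.

\emph{Reading digits.} Let $0<\tau<\frac14$, and let
$x\in[-\frac12,2^k-\frac12]$ be at distance more than $\tau$ from the
half-integers in the interior of this interval. Start with $\rho=x$. For
$i=k-1,\dots,0$, put
\begin{equation}\label{eq:digits}
 b_i=\clamp\big((\rho-2^i+\tfrac12)/\tau;0,1\big),\qquad
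 \rho\leftarrow\rho-2^ib_i .
\end{equation}
The $b_i$ are the binary digits of the nearest integer in $\{0,\dots,2^k-1\}$,
and the final $\rho$ is the remainder. This circuit is clean at $x$.

\emph{Boolean operations.} Negation is $1-b$, and conjunction is
$(2b+2b'-3)_+$. These are clean on inputs in $\{0,1\}$. So any polynomial-time
computation on digits can be done by a clean circuit of polynomial size.

\emph{Writing a strategy in binary.} Suppose that the coordinates of
$p\in\Delta_m$ have a common denominator $D\le2^L$. Fix $L'$ with
$2^{L-L'}\le\eps/2$, and put
\begin{equation}\label{eq:dyadic}
 \nu=D\,2^{-L'}\big\lceil(1-\eps)2^{L'}/D\big\rceil .
\end{equation}
Then $1-\eps\le\nu<1-\eps/2$, and every coordinate of $\nu p$ is an integer
multiple of $2^{-L'}$. Thus $\nu p$ is exactly a linear function of polynomially
many binary digits.

Given a nondegenerate rational game $G$ and a rational $\eps\in(0,1)$, the
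algorithm is as follows.
\begin{enumerate}
\item Add a constant to all payoffs to make them positive, and construct the
path system of Fact~\ref{fact:LH}.
\item Construct the circuit for $F$ from Lemma~\ref{lem:plane}.
\item Add a circuit that reads a node $w$ from the first input. If $w$ is an
end, it computes the equilibrium strategy $p$ of $w$ and the number $\nu$ in
\eqref{eq:dyadic}. It outputs $O_i=\nu p_i$ if $p_i>0$, and $O_i=-1$ otherwise.
\item Output the game $G'$ of Proposition~\ref{prop:circuit}.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every nondegenerate rational game $G$ and every rational $\eps\in(0,1)$, the
algorithm computes in polynomial time an exact $\eps$-extension $G'$ of $G$ of
rank at most $2$. Every equilibrium of $G'$ is regular and has the same index as
its image in $G$.
\end{theorem}

\begin{proof}
Each step takes polynomial time. By Fact~\ref{fact:LH} and
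Lemma~\ref{lem:plane}, the fixed points of $F$ are in bijection with the
equilibria of $G$. Each fixed point $\lambda=(w,0)$ is interior to the square.
The whole circuit is clean there, $O(\lambda)$ has no zero coordinate, and
\eqref{eq:output} holds.

By Proposition~\ref{prop:circuit}(e), exactly one equilibrium of $G'$ lies over
$\lambda$, and it is regular. Since $Q(p(\lambda))$ is a single point, part (b)
shows that $\pi$ sends this equilibrium to the equilibrium of $G$ that belongs
to $w$. Both have index $+1$ if $w$ is a sink, and $-1$ if $w$ is a source. Part
(a) gives the bound on the probabilities.
\end{proof}

\section{Rank Reduction in Degenerate Games}\label{sec:degenerate}

A degenerate game may have a continuum of equilibria, of which the path system
sees only finitely many. We place a model of $\cP_d(G)$ in $\R^{2d+1}$ and make
all of its points fixed. The model follows the classical embedding of a
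barycentric subdivision in the join of $d+1$ skew lines. It may have
exponentially many pieces, but a small circuit can recognize it.

\begin{lemma}\label{lem:add}
Let $F^0$ map a cube $\Omega$ into itself, and let $\delta\ge0$ be a function on
$\Omega$. Put
\[
 F_i(\lambda)=\lambda_i+
 \clamp\big(F^0_i(\lambda)-\lambda_i;-\delta(\lambda),\delta(\lambda)\big).
\]
Then $F$ maps $\Omega$ into itself. Its fixed points are those of $F^0$ together
with the zeros of $\delta$.
\end{lemma}

\begin{proof}
The number $F_i(\lambda)$ lies between $\lambda_i$ and $F_i^0(\lambda)$. It
equals $\lambda_i$ exactly when $\delta(\lambda)=0$ or
$F^0_i(\lambda)=\lambda_i$.
\end{proof}

Let $G$ be rational, let $0\le d<m$, and put $k=m+n$. We encode a label set as
an integer $t\in\{0,\dots,2^k-1\}$. Call $t$ \emph{$a$-valid} if it is the label
set of some point and the cell $\sigma_t$ has dimension $a$ and lies in
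$\cP(G)$. Linear programming decides this in polynomial time. It also gives a
rational point $p_t$ in the relative interior of $\sigma_t$. Let $\nu_t$ be the
number \eqref{eq:dyadic} for $p_t$, with the same $L'$ for all $t$.

Write points of $\R^{2d+1}$ as
$\lambda=(\mu_0,\beta_1,\mu_1,\dots,\beta_d,\mu_d)$, and put
$\beta_0=1-\beta_1-\dots-\beta_d$. Let $K$ be the set of points such that
\begin{enumerate}
\item $\beta_a\ge0$ for $a=0,\dots,d$, and $\mu_a=0$ whenever $\beta_a=0$;
\item if $\beta_a>0$, then $\mu_a/\beta_a\in[t_a,t_a+\frac12]$ for an $a$-valid
integer $t_a$;
\item the cells $\sigma_{t_a}$ with $\beta_a>0$ form a chain under inclusion.
\end{enumerate}
For $\lambda\in K$ put
\begin{equation}\label{eq:O}
 O(\lambda)=\sum_{a:\,\beta_a>0}\beta_a\nu_{t_a}p_{t_a},\qquad
 p(\lambda)=\frac{O(\lambda)}{\one^\T O(\lambda)} .
\end{equation}

\begin{lemma}\label{lem:model}
The map $\lambda\mapsto p(\lambda)$ sends $K$ onto $\cP_d(G)$, each of its
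fibers is a product of closed intervals, and \eqref{eq:output} holds. One can
construct in polynomial time a circuit that computes $O$ on $K$, together with a
function $\delta\ge0$ on $\R^{2d+1}$ whose zero set is $K$.
\end{lemma}

\begin{proof}
The points $p_t$ define a barycentric subdivision of $\cP_d(G)$. So each point
of $\cP_d(G)$ is, in exactly one way, a convex combination with positive
coefficients of points $p_t$ whose cells form a chain. This expression
determines all the $\beta_a$, and also $t_a$ whenever $\beta_a>0$. Each $\mu_a$
remains free in its interval. The number $\one^\T O(\lambda)$ is an average of
numbers $\nu_t$, which gives \eqref{eq:output}.

The circuit cannot divide by $\beta_a$, so it represents the two truth values by
$0$ and a variable scale $\gamma\ge0$. At scale $\gamma$, negation is
$\gamma-b$ and conjunction is $(b+b'-\gamma)_+$. These operations keep all
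values in $[0,\gamma]$, and they are correct on $\{0,\gamma\}$.

For each $a$, let $\gamma_a=(\beta_a)_+$ and start with $\rho_a=\mu_a$. For
$i=k-1,\dots,0$, put
\[
 b_{a,i}=\clamp\big(2(\rho_a-2^i\gamma_a)+\gamma_a;\,0,\gamma_a\big),\qquad
 \rho_a\leftarrow\rho_a-2^ib_{a,i}.
\]
With the final values of $\rho_a$, define the nonnegative function
\[
 \delta_1=\sum_{a=0}^d\Big[(-\beta_a)_+ +(-\rho_a)_+ +(\rho_a-\gamma_a/2)_+
 +\sum_i\min\{b_{a,i},\gamma_a-b_{a,i}\}\Big].
\]
We have $\delta_1=0$ exactly when, for every $a$, $\beta_a\ge0$ and
$\mu_a\in\beta_a[t_a,t_a+\frac12]$ for some $t_a\in\{0,\dots,2^k-1\}$. In one
direction this follows from $\mu_a=\sum_i2^ib_{a,i}+\rho_a$. In the other,
induction on $i$ shows that $b_{a,i}$ is $\beta_a$ times the $i$th digit of
$t_a$.

For each $a$, run at scale $\gamma_a$ on the inputs $b_{a,i}$ a Boolean circuit
that is true when $t_a$ is not $a$-valid. For each pair $a<a'$, let
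$\gamma=\min\{\gamma_a,\gamma_{a'}\}$. Run at scale $\gamma$, on the inputs
$\min\{b_{a,i},\gamma\}$ and $\min\{b_{a',i},\gamma\}$, a Boolean circuit that
is true when the label set $t_a$ does not contain $t_{a'}$. Let $\delta$ be the
sum of $\delta_1$ and all these outputs. Every summand is nonnegative, and tests
at scale zero have output zero. Hence $\delta$ vanishes exactly on $K$.

Finally, compute the digits of $\nu_{t_a}p_{t_a}$ at scale $\gamma_a$. On $K$, a
fixed linear combination of these outputs equals $O(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:general}
Given a rational game $G$, an integer $d\ge0$ and a rational $\eps\in(0,1)$, one
can compute in polynomial time an $\eps$-extension of $G$ over $\NE_d(G)$ of
rank at most $\max\{2,2d+1\}$. If $\dim\cP(G)\le d$, it is an $\eps$-extension
of $G$.
\end{theorem}

\begin{proof}
We may assume that $d<m$ and that the payoffs are positive. Let
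$r=\max\{2,2d+1\}$, and take $K$, $O$ and $\delta$ from Lemma~\ref{lem:model}.
If $d=0$, add a second coordinate and add its absolute value to $\delta$. Thus
$K\subseteq\R^r$ in all cases.

Take the path system of Fact~\ref{fact:LH}, with $2^\ell$ nodes. For an end $w$,
let $t(w)$ be the label set of its strategy $p$; this integer is $0$-valid. For
every other node put $t(w)=0$. Rename each node $w$ as $2^{\ell+1}t(w)+w$, and
let all unused names below $2^{k+\ell+1}$ be isolated nodes. The result is again
a path system with circuits of polynomial size.

Apply Lemma~\ref{lem:plane} to it, and shrink the square by the factor
$2^{\ell+1}$. We obtain a map $F^*$ of a square $J^2$ into itself, where the
interval $J$ contains $[0,2^k]$. Its fixed points are
$(t(w)+w/2^{\ell+1},\,0)$ for the ends $w$. On the cube $\Omega=J^r$, which
contains $K$, put
\[
 F^0(\lambda)=\big(F^*(\lambda_1,\lambda_2),0,\dots,0\big).
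\]
All fixed points of $F^0$ lie in $K$. So the map $F$ of Lemma~\ref{lem:add} has
exactly $K$ as its set of fixed points.

Let $G'$ be the game that Proposition~\ref{prop:circuit} gives for $F$ and $O$.
Parts (a) and (b), with Lemma~\ref{lem:model}, give the first two conditions of
Definition~\ref{def:ext} for $\cE=\NE_d(G)$. For the third, fix
$(p,q)\in\NE_d(G)$. The function $\Lambda$ maps the compact polyhedron
$\pi^{-1}(p,q)$ onto the product of intervals $\{\lambda\in K:p(\lambda)=p\}$.
Each fiber of this map is the intersection of a convex set $\cE_\lambda$ with a
linear subspace. By Fact~\ref{fact:smale}, $\pi^{-1}(p,q)$ is contractible.
\end{proof}

By transposing the game, we may use the equilibrium strategies of either player.
The theorem is also useful when no bound on the dimension is known.

\begin{corollary}\label{cor:components}
From every rational game $G$ one can compute in polynomial time a game $G'$ of
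rank at most $3$ such that $\pi$ maps $\NE(G')$ into $\NE(G)$ and induces a
bijection between their connected components.
\end{corollary}

\begin{proof}
Take $d=1$. By Fact~\ref{fact:smale}, the maps $\NE(G')\to\NE_1(G)\to\cP_1(G)$
and $\NE(G)\to\cP(G)$ are homotopy equivalences. A polytopal complex has the
same components as its graph.
\end{proof}

\section{The Topology of Equilibria and a Lower Bound}\label{sec:lower}

We now show that the rank has to grow with the dimension. In this section the
payoffs may be real. The next lemma is the parametrization of
\citet[Lemma~6]{adsul}, applied to all $r$ parameters at once.

\begin{lemma}\label{lem:slices}
If $G$ has rank at most $r$, then there is a linear map $\NE(G)\to\R^r$ with
convex fibers.
\end{lemma}

\begin{proof}
Write $A+B=UV^\T$ with $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$, and send
$(p,q)$ to $U^\T p$. Fix $\lambda$, and put $Z=A-\one\lambda^\T V^\T$. Player 1
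has the same best responses under $Z$ as under $A$. If $U^\T p=\lambda$, then
$p^\T B=-p^\T Z$. So the fiber over $\lambda$ consists of the equilibria of the
zero-sum game $(Z,-Z)$ that satisfy $U^\T p=\lambda$. This set is convex.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $r\ge1$, let $K\subseteq[0,1]^r$ be a nonempty compact polyhedron, and let
$s$ be a positive integer. There are a game $G_K$ of rank at most $r$ and an
affine map $\Lambda$ that sends $\cP(G_K)$ bijectively onto $K$, such that the
image of every line segment in $\cP(G_K)$ has length at most $1/s$. If $K$ is a
union of rational polytopes, then $G_K$ can be taken rational.
\end{lemma}

\begin{proof}
Describe each polytope of $K$ by linear inequalities, and add up the positive
parts of their violations. Let $\delta$ be the minimum of these sums over the
polytopes. Apply Lemma~\ref{lem:add} to the constant map $F^0$ whose value is a
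vertex of one of the polytopes. This gives a circuit whose set of fixed points
in $[0,1]^r$ is $K$. Append the gates $(\lambda_i-j/s)_+$ for $1\le i\le r$ and
$0\le j\le s$.

Apply Proposition~\ref{prop:circuit} to the $1\times1$ game with both payoffs
equal to $1$, with $\eps=\frac12$ and $O\equiv\frac12$. Call the resulting game
$G_K$. By part (d), $\Lambda$ is a bijection from $\cP(G_K)$ to $K$. By part
(c), each function $(\lambda_i-j/s)_+$ is affine along the image of any segment
in $\cP(G_K)$. So this image does not have points strictly on both sides of a
hyperplane $\lambda_i=j/s$. Its length is therefore at most $1/s$.
\end{proof}

\begin{theorem}\label{thm:topology}
Let $r\ge0$. A topological space is homotopy equivalent to the equilibrium set
of a bimatrix game of rank at most $r$ if and only if it is homotopy equivalent
to a nonempty compact polyhedron in $\R^r$.
\end{theorem}

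\begin{proof}
By Lemma~\ref{lem:slices} and Fact~\ref{fact:smale}, the equilibrium set of such
a game is homotopy equivalent to its image in $\R^r$. Conversely, let $r\ge1$
and scale the polyhedron $K$ into $[0,1]^r$. The map $\NE(G_K)\to K$ given by
$\Lambda$ has the convex fibers $\{p\}\times Q(p)$, so it is a homotopy
equivalence. For $r=0$, take a $1\times1$ zero-sum game.
\end{proof}

In particular, every equilibrium component of a rank-$1$ game is contractible. A
compact polyhedron in $\R^r$ has no reduced homology in degrees $r$ and above.
So the homotopy type of the sphere $S^r$ occurs in rank $r+1$ and in no lower
rank.

\begin{theorem}\label{thm:lower}
For every $d\ge0$ there is a rational game $G$ with $\dim\cP(G)=d$ such that
every $\eps$-extension of $G$, of any size and for any $\eps\in(0,1)$, has rank
at least $2d+1$.
\end{theorem}

\begin{proof}
Realize the complex $K$ of Fact~\ref{fact:VKF} in $[0,1]^{2d+1}$ by placing its
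vertices at rational points in general position. Choose $s$ so that any two
disjoint faces are at distance more than $1/s$. Let $G=G_K$ and $\Lambda$ be as
in Lemma~\ref{lem:realize}. Then $\dim\cP(G)=d$. Suppose that $G'$ is an
$\eps$-extension of $G$ of rank at most $2d$.

For a face $\sigma$ of $K$, put
\[
 Z_\sigma=\{(p,q)\in\NE(G):\Lambda(p)\in\sigma\},\qquad
 Z'_\sigma=\pi^{-1}(Z_\sigma)\subseteq\NE(G').
\]
Both sets are compact polyhedra. For $Z'_\sigma$, this holds because the
defining condition involves only player 1 and becomes linear when the
denominator in $\pi$ is cleared. By Fact~\ref{fact:smale}, the maps
$Z'_\sigma\to Z_\sigma\to\sigma$ are homotopy equivalences. So $Z'_\sigma$ is
nonempty and contractible.

We construct a continuous map $h:K\to\NE(G')$ with $h(\sigma)\subseteq
Z'_\sigma$ for every face $\sigma$, by induction on the dimension. On a vertex
$\sigma$, choose any point of $Z'_\sigma$. If $h$ is defined on the boundary of
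$\sigma$, it maps this boundary into $Z'_\sigma$. It then extends over $\sigma$,
because $Z'_\sigma$ is contractible.

Compose $h$ with the map $\NE(G')\to\R^{2d}$ of Lemma~\ref{lem:slices}. By
Fact~\ref{fact:VKF}, there are disjoint faces $\sigma$ and $\sigma'$ such that
some point of $Z'_\sigma$ and some point of $Z'_{\sigma'}$ lie in the same
convex fiber. The segment between these points lies in $\NE(G')$. Conditioning
maps a segment of strategies of player 1 onto a segment. So $\cP(G)$ contains a
segment whose image under $\Lambda$ joins $\sigma$ to $\sigma'$. This image has
length more than $1/s$, contradicting Lemma~\ref{lem:realize}.
\end{proof}

\section{An Example and Algorithmic Implications}\label{sec:implications}

\subsection{A Game with a Sphere of Equilibria}

For $n\ge2$, consider the $n\times n$ game
\[
 A=-\mathrm{diag}(1,\dots,1,0),\qquad B=-\mathrm{diag}(0,\dots,0,1),
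\]
which has rank $n$. No payoff is positive, and each player has a strategy that
guarantees zero. So $(p,q)$ is an equilibrium exactly when both players receive
zero, that is, when $p$ and $q$ have disjoint supports. The map
$(p,q)\mapsto p-q$ identifies the equilibrium set with
$\{x:\sum_ix_i=0,\ \sum_i|x_i|=2\}$, a sphere of dimension $n-2$. For $n=3$ this
is a circle of six segments, as in the well-known example of \citet{kohlberg}.

By Theorem~\ref{thm:topology}, every game with a homotopy equivalent equilibrium
set has rank at least $n-1$. Adding $1/n$ to every entry of $A$ achieves this
rank. For this game, the affine reduction of \citet{heyman} therefore cannot be
improved by any extension.

\subsection{Algorithmic Implications}

For $d\ge1$, Theorems~\ref{thm:general} and~\ref{thm:lower} match. For $d=0$ the
gap between ranks $1$ and $2$ is computational.

\begin{corollary}\label{cor:rank1}
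Let $\eps\in(0,1)$ be rational.
\begin{enumerate}
\item[(a)] Given a rational game $G$ with $\dim\cP(G)=0$ and one rational
equilibrium of $G$, one can compute in polynomial time an $\eps$-extension of
rank at most $1$. It need not be exact.
\item[(b)] If a rational $\eps$-extension of rank at most $1$ can be computed in
polynomial time from every nondegenerate rational game, then every problem in
PPAD can be solved in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), follow the proof of Theorem~\ref{thm:general} with $d=0$, $r=1$ and
$\Omega=[0,2^k]$. Take for $F^0$ the constant map whose value is the label set
of the given strategy of player 1.

For (b), find an equilibrium of the extension by the algorithm of
\citet{adsul}, which allows degenerate games, and apply $\pi$. This solves the
given game in polynomial time. Finding an equilibrium of a bimatrix game is
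PPAD-complete \citep{cdt}, and it remains so for nondegenerate games by the
standard lexicographic perturbation.
\end{proof}

Theorem~\ref{thm:main} transfers questions about the whole equilibrium set to
rank $2$. For a nondegenerate rational game, consider counting the equilibria,
deciding whether the equilibrium is unique, deciding whether a given strategy is
used in some equilibrium, or finding an equilibrium of a given index. Each of
these tasks reduces in polynomial time to the same task for a game of rank at
most $2$ whose equilibria are all regular. A promise that the equilibrium is
unique is also preserved. By Corollary~\ref{cor:components}, counting the
equilibrium components of an arbitrary rational game reduces to rank $3$.

These statements concern exact equilibria. The payoffs of our extensions have
polynomial length but exponential magnitude. So the approximation scheme of
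\citet{kannan} for games of fixed rank does not yield one for general games.

\section{Conclusion}

Once rarely used strategies may be added, every nondegenerate rational bimatrix
game can be reduced to rank $2$ in polynomial time, with its equilibria and
their indices preserved one for one. For degenerate games there is a topological
obstruction. A $d$-dimensional set of equilibrium strategies can force rank
$2d+1$, and for rational games an extension of this rank and of polynomial size
always exists.

Two questions remain open. Our extensions of degenerate games have contractible
fibers, and we do not know whether exact extensions of the same rank can be
found efficiently. Also, the number of added strategies depends on the binary
length of the payoffs. A bound polynomial in $m$ and $n$ alone, valid for real
payoffs, would be of interest.

\appendix
\section{Proof of Lemma~\ref{lem:plane}}\label{app:plane}

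Let $\Omega=[-\frac12,2N-\frac12]^2$. Divide it into unit squares centered at
the integer points, which we call \emph{tiles}. For $z\in\Omega$, let
$\mathcal N(z)$ be the outward normal cone of $\Omega$ at $z$. It is $\{0\}$ in
the interior.

\medskip
\noindent\emph{Step 1: a flow.} For each arc $w\to w'$, send one unit of flow
along the lattice path
\[
 (w,0)\to(w,w+1)\to(w',w+1)\to(w',0),
\]
and add these flows. The horizontal line at height $w+1$ is used only by the arc
leaving $w$. The vertical line through $(w,0)$ is used upwards only by the arc
leaving $w$, and downwards only by the arc entering $w$. So the net flow through
any side of a tile is $-1$, $0$ or $1$, and it can be computed in polynomial
time. No flow crosses the boundary of $\Omega$. The net inflow of the tile at
$(w,0)$ is $+1$ if $w$ is a sink and $-1$ if $w$ is a source. Every other tile
has net inflow zero.

\medskip
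\noindent\emph{Step 2: a vector field on the sides.} Let $\Upsilon$ be the loop
\[
 (-1,-1)\to(1,-1)\to(1,1)\to(-1,1)\to(-1,-1),
\]
traversed at constant speed. On a side with no net flow, put $\Phi=(-1,-1)$.
Orient any other side counterclockwise with respect to the tile that the flow
enters, and let $\Phi$ run through $\Upsilon$ along it. The winding number of
$\Phi$ around each tile then equals the net inflow of the tile. In particular,
crossings of paths need no special treatment.

We make one change, on the two outer sides of the corner tile at $(0,0)$. Let
$\Phi$ run through the first half of $\Upsilon$ down its left side, and through
the second half along its bottom side from left to right. Since node $0$ is a
source, this changes the winding number of the tile from $-1$ to $0$.

The first half of $\Upsilon$ avoids the direction $(-1,0)$, and the second half
avoids $(0,-1)$. At the lower left corner of $\Omega$ we have $\Phi=(1,1)$, and
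on the rest of the boundary outside this tile we have $\Phi=(-1,-1)$. So on the
boundary of $\Omega$, the distance from $\Phi(z)$ to $\mathcal N(z)$ is bounded
below by a positive absolute constant.

\medskip
\noindent\emph{Step 3: filling the tiles.} There are at most $3^4+1$ patterns of
boundary values, which we call \emph{types}. Loops in $\R^2\setminus\{0\}$ with
equal winding numbers are homotopic. So a type with winding number $0$ extends
over the tile without a zero. A type with winding number $\pm1$ has an extension
that vanishes only at the center and equals $(z_1,\pm z_2)$, in local
coordinates, on a small square around the center.

Interpolate rational approximations of these extensions on a fine rational
triangulation, keeping the boundary values and the linear part. This makes them
piecewise linear with rational data and creates no new zeros. Fix one such
extension for each type, independently of the path system.

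We obtain a continuous field $\Phi$ on $\Omega$ whose zeros are the points
$(w,0)$ with $w$ an end. Since there are finitely many types, there are positive
rational absolute constants $\Theta$, $\kappa$ and $\varrho<\frac18$ such that
\begin{enumerate}
\item $\Phi$ is $\Theta$-Lipschitz, and the extensions of all types have norm
less than $\Theta$;
\item $\Phi$ is affine within distance $2\varrho$ of each zero;
\item the distance from $\Phi(z)$ to $\mathcal N(z)$ is at least $\kappa$
whenever $z$ is at distance at least $\varrho$ from all zeros.
\end{enumerate}

\medskip
\noindent\emph{Step 4: evaluation away from the sides.} A piecewise linear
function on a triangulated square is a difference of two convex piecewise linear
functions. To see this, add a large multiple of $\sum_i|l_i|$, where the
equations $l_i=0$ describe the lines through the edges. Write each convex
function as the maximum of distinct affine functions, and compute it by repeated
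use of $\max\{x,y\}=y+(x-y)_+$. We obtain a fixed circuit for the extension of
each type. All of these circuits are clean outside a fixed finite union
$\mathcal L$ of lines.

For $0<\tau<\frac14$, call $z\in\Omega$ \emph{safe} if it is at distance more
than $\tau$ from all lines that separate tiles. Consider the following circuit
$\Psi$. It reads the tile of $z$ and the local coordinates by \eqref{eq:digits}.
It computes by Boolean operations an indicator $b\in\{0,1\}$ for each type. It
evaluates the extensions of all types at the local coordinates, and multiplies
each resulting coordinate $x$ by its indicator, using
\[
 bx=\big(x+\Theta-3\Theta(1-b)\big)_+-\Theta b\qquad(|x|<\Theta).
\]
It adds these products over the types and clamps the result to
$[-\Theta,\Theta]^2$.

The output of $\Psi$ always lies in $[-\Theta,\Theta]^2$. At a safe point it
equals $\Phi$. If in addition the local coordinates avoid $\mathcal L$, then
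$\Psi$ is clean at that point.

\medskip
\noindent\emph{Step 5: averaging.} Fix an integer $R>\max\{2,8\Theta/\kappa\}$.
Choose rational vectors $h_1,\dots,h_R\notin\mathcal L$ with sum zero, each of
norm less than $\min\{\varrho,\kappa/(2\Theta)\}$, with distinct first
coordinates and distinct second coordinates. A generic small choice with sum
zero has these properties. Take a rational $\tau<\frac14$ so small that any two
first coordinates, and any two second coordinates, differ by more than $2\tau$.
All of these are absolute constants. Let $\Pi$ clamp each coordinate to
$[-\frac12,2N-\frac12]$, and put
\[
 \tilde\Phi(z)=\frac1R\sum_{j=1}^R\Psi\big(\Pi(z+h_j)\big),\qquad
 F(z)=\Pi\big(z+\tilde\Phi(z)\big).
\]
This circuit can be built in polynomial time, and $F$ maps $\Omega$ into itself.
A point $z$ is fixed exactly when $\tilde\Phi(z)\in\mathcal N(z)$.

For any $z\in\Omega$, at most two of the points $\Pi(z+h_j)$ are unsafe, one for
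each coordinate. Hence
\[
 \|\tilde\Phi(z)-\Phi(z)\|\le\Theta\max_j\|h_j\|+4\Theta/R<\kappa .
\]
So every fixed point lies within distance $\varrho$ of a zero of $\Phi$. In such
a neighborhood, all the points $z+h_j$ are safe and lie in the region where
$\Phi$ is affine. Since the $h_j$ sum to zero, $\tilde\Phi=\Phi$ there. The
fixed points of $F$ are therefore exactly the zeros of $\Phi$.

At a zero, the local coordinates of the sample points are the vectors
$h_j\notin\mathcal L$, and every application of $\Pi$ is to an interior point.
So the circuit is clean there. Finally,
$\det(I-DF)=\det(-D\Phi)=\det D\Phi$, which is $+1$ at a sink and $-1$ at a
source. \qed

\end{document}
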